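# Sparse Ising Models Approximate the Small Marginals of Every Large Binary Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection is well understood in positive, pairwise domains with small Markov boundaries. It is difficult in arbitrary domains, which may contain interactions such as parity. We show that in high dimension the two kinds of binary domain have approximately the same small marginals. For every $m$ and $\varepsilon$ and all sufficiently large $n$, every distribution on $n$ binary variables has all of its $m$-variable marginals matched, within $\varepsilon$ in total variation, by an Ising model on the same variables. The model has no hidden variables, its parameters are bounded independently of $n$, and each of its Markov boundaries has size $O((m/\varepsilon^2)\log^2(m/\varepsilon))$. For small $\varepsilon$, this size is optimal up to the logarithmic factors among Ising models with parameters at most $n$. We also show that any set of a fixed even size $b\ge(16m/\varepsilon)^2$ can be made the exact Markov boundary of a given target, at an additional cost of $O(b)$ in the degree.

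## 1 Introduction and Motivation

The Markov boundary of a target variable is a minimal set of features that makes all other features redundant for predicting it. Algorithms for finding it have been developed under two very different kinds of assumption. One line of work assumes a sparse Ising model, which is strictly positive and has only pairwise interactions of bounded strength. There, features can be examined one at a time. Margaritis [1] instead considers arbitrary domains, where a group of features may matter although none of its members matters alone. His algorithms examine groups up to a size called the *margin*. On real data, he evaluates a selected set by how well it isolates the target from small groups of other features.

This raises a basic question: how much more general do arbitrary domains look when they are inspected a few variables at a time? One would expect a large difference. A sparse Ising model has $O(n)$ parameters, while a domain has on the order of $n^m$ marginals on $m$ variables. Even a parity relation among three variables is far from every Ising model on those three variables.

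We prove that at any fixed order and accuracy the difference disappears once the number of binary variables is large. Every such domain is then imitated by a bounded-degree, bounded-strength Ising model with no additional variables. We determine the necessary degree up to logarithmic factors. The boundary of a target in the imitating model can even be prescribed, provided it is large enough. These are existence theorems. The required $n$ is large, and we do not claim that the models can be computed efficiently.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main theorem and the lower bound. Section 5 constructs the models, Section 6 draws consequences for feature selection, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

Markov boundaries are treated by Pearl [2] and were connected to feature selection by Koller and Sahami [3]. In Ising models of bounded degree and strength they can be learned efficiently, as shown by Bresler [4] and Vuffray et al. [5]. For interactions of order $m$, the algorithms of Klivans and Meka [6] and Hamilton et al. [7] take time $n^{O(m)}$, and noisy parity is the obstacle to doing much better. The distance that we use is the *local total variation* studied by Bresler and Karzand [8] and Boix-Adserà et al. [9] for learning tree models.

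Pairwise models are known to be universal when hidden variables may be added. Results of this kind include those of Le Roux and Bengio [10], Montúfar and Rauh [11], and De las Cuevas and Cubitt [12]. In our setting no variable is spare, since every small set of variables must have the correct distribution.

The closest result that we know without hidden variables comes from multiplicative weights [13]; see also [14]. It matches all $m$-variable marginals within $\varepsilon$ using $O(n/\varepsilon^2)$ factors. Those factors have order $m$, and the argument bounds only the average degree. We obtain order two for every $m$, together with bounds on the maximum degree and on the parameters.

The apparent sufficiency of pairwise models has also been observed in neural data by Schneidman et al. [15] and in simulations by Merchan and Nemenman [16]. That work concerns the maximum-entropy fit, which in general differs from our model.

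Our proof uses several known ideas:

- replacing a distribution by a small sample [17];
- the pigeonhole argument behind Siegel's lemma;
- hiding a bit in a block of data [18];
- tabulating short pieces of vectors [19];
- the long code [20] and degree reduction by expanders [21];
- the Peierls argument [22].

## 3 Notation and Preliminaries

A *domain* is a distribution of binary variables $X_1,\dots,X_n$. We identify a variable with its index and write sets of variables in bold. The marginal of $P$ on $\mathbf T$ is $P_{\mathbf T}$, and $[k]=\{1,\dots,k\}$. A Markov boundary of $X$ is a minimal set given which $X$ is independent of all remaining variables.

**Definition 1.** *The **local distance** of order $m$ between two domains is*
$$D_m(P,Q)=\max_{|\mathbf T|\le m}\mathrm{TV}(P_{\mathbf T},Q_{\mathbf T}).$$

Here $m$ counts all variables that take part in a test. The margin of [1] does not count the target or the conditioning set.

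**Definition 2.** *An **Ising model** is a distribution $Q(x)\propto e^{-H(x)}$ on $\{0,1\}^n$ with*
$$H(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i .$$
*Variables $i$ and $j$ are neighbors if $J_{ij}\ne0$. The **degree** is the largest number of neighbors of a variable, and the **strength** is the largest of the numbers $|J_{ij}|$ and $|\theta_i|$.*

Every quadratic polynomial $H$ defines an Ising model. The unique Markov boundary of a variable in such a model is its set of neighbors.

We use two published facts, in which $C_0$ is an absolute constant. Call a triple $(a,a',a'')$ of points of $\{0,1\}^k$ *admissible* if there is no coordinate in which all three agree. There are $6^k$ such triples. A *signed dictator* is a function $a\mapsto a_j$ or $a\mapsto1-a_j$.

**Fact 1** (Kalai [23]; Friedgut, Kalai and Naor [24]; see [25, Section 2.5]). *Let $F:\{0,1\}^k\to\{0,1\}$ satisfy $F(a)=F(a')=F(a'')$ on a fraction $\rho$ of the admissible triples. Then $F$ differs from some signed dictator on at most a fraction $C_0\rho$ of its inputs.*

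**Fact 2** (see [26, Section 2]). *For every $k$ there is a graph on $k$ vertices, of maximum degree at most $C_0$, in which every set of $j\le k/2$ vertices has at least $j/C_0$ outgoing edges.*

## 4 The Local Universality Theorem

**Theorem 1 (Local Universality Theorem).** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<\varepsilon\le1/2$ and*
$$d=C\,\frac{m}{\varepsilon^2}\,\ln^2\frac m\varepsilon .$$
*For all $n\ge n_0(m,\varepsilon)$ and every distribution $P$ on $\{0,1\}^n$, there is an Ising model $Q$ on $\{0,1\}^n$ with $D_m(P,Q)\le\varepsilon$. It has degree at most $d$ and strength at most $e^d$, and each nonzero $J_{ij}$ has absolute value at least $\varepsilon^2/(33m)$.*

Nothing is assumed about $P$. It may contain deterministic relations and parity functions, and its own boundaries may be large or non-unique.

Some lower bound on $n$ is necessary. In an Ising model on three variables, the probabilities of the four even states have the same product as those of the four odd states. Such a model is therefore at distance at least $1/5$ from the uniform distribution on the even states.

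The degree in Theorem 1 is nearly the best possible, even when the strength is allowed to grow with $n$.

**Theorem 2.** *Let $m\ge2$ and $0<\varepsilon\le1/9$. For all sufficiently large $n$ there is a distribution $P$ on $\{0,1\}^n$ such that every Ising model $Q$ of strength at most $n$ with $D_m(P,Q)\le\varepsilon$ has degree at least $(m-1)/(6000\varepsilon^2)-1$.*

The proof is in Appendix B.

We derive Theorem 1 from a result on storing a list of configurations. Throughout,
$$\ell=\lfloor\log_{36}n\rfloor-1,\qquad\text{so that}\qquad 6^{\ell+1}\le\sqrt n .$$

**Theorem 3.** *Let $r\ge2$ be an integer and let $n$ be sufficiently large in terms of $r$. Let $\xi^s\in\{0,1\}^n$, for $s\in[r]\times[\ell]$, be arbitrary. Then there are an Ising model $Q$ and a map $\sigma:\{0,1\}^n\to[r]\times[\ell]$ such that, for $Y\sim Q$:*

*(a) each value of $\sigma(Y)$ has probability between $e^{-2/r}/(r\ell)$ and $e^{2/r}/(r\ell)$;*

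*(b) $\Pr[Y_i\ne\xi_i^{\sigma(Y)}]\le3/r$ for every $i$;*

*(c) $Q$ has degree $O(r\log^2r)$ and strength $\exp(O(r\log^2r))$, and its parameters are integer multiples of $1/r$.*

*Proof of Theorem 1.* Put $r=\lceil32m/\varepsilon^2\rceil$. Draw $r\ell$ independent samples $\xi^s$ from $P$, and let $\hat P$ be their empirical distribution. For large $n$ we have $\ell\ge(\ln n)/8$. Hoeffding's inequality and a union bound over all events on $m$ variables give
$$\Pr[D_m(P,\hat P)>\varepsilon/2]\le2\,n^m2^{2^m}e^{-r\ell\varepsilon^2/2}\le2^{2^m+1}n^{-m}<1 .$$
Fix a sample with $D_m(P,\hat P)\le\varepsilon/2$ and apply Theorem 3. By (a), the law of $\xi^{\sigma(Y)}$ is within $2/r$ of $\hat P$ in total variation. Together with (b), this gives
$$D_m(\hat P,Q)\le(3m+2)/r\le\varepsilon/8 .$$
The bounds on the degree and the parameters follow from (c). $\square$

## 5 A Family of Sparse Models for Arbitrary Domains

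We now construct the model of Theorem 3. Its analysis is in Appendix A. We call the indices $s$ *seeds* and the configurations $\xi^s$ *patterns*. The *column* of variable $i$ is the function $\xi_i:s\mapsto\xi_i^s$.

Intuitively, the model chooses a seed and then displays the corresponding pattern. Most variables compute their value from a few other variables. The rest read it from a memory that holds the seed in an error-correcting code. There are no hidden variables to hold this memory, so each of its bits is recorded by whether one variable in a block deviates from the pattern.

Let $t$ be the least positive integer with $t\ge r\ln(t+1)$, so that $r\le t=O(r\log r)$. Put
$$K=\lceil2t\ln(600rt^2)\rceil=O(r\log^2r),\qquad L=4t .$$
Let $R$ be the largest multiple of $6^{\ell+1}$ that is at most $n/(250rt^2)$. For large $n$ we have $R\ge n/(300rt^2)$.

**Eliminating Most Variables**

A *relation* is a pair of disjoint nonempty sets $(\mathbf A,\mathbf A')$ with
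$$|\mathbf A|=|\mathbf A'|\le t\qquad\text{and}\qquad\sum_{i\in\mathbf A}\xi_i=\sum_{i\in\mathbf A'}\xi_i .$$

**Lemma 4.** *For $n\ge t^6$, every set of variables contains pairwise disjoint relations that cover all but at most $\sqrt n$ of its members.*

*Proof.* A set of at least $\sqrt n$ variables has at least $(\sqrt n/t)^t\ge n^{t/3}$ subsets of size $t$. Their column sums take at most $(t+1)^{r\ell}\le e^{t\ell}<n^{t/3}$ values. Two of the subsets therefore have the same sum, and deleting their intersection gives a relation. Remove it and repeat. $\square$

**Algorithm 1** Assignment of levels and predictors.

```
1: U ← all variables
2: for k = 1, …, K do
3:     choose disjoint relations in U as in Lemma 4
4:     for each chosen relation (A, A′) do
5:         pick i ∈ A, remove it from U, and set lev(i) ← k
6:         τ_i(x) ← Σ_{j ∈ A′} x_j − Σ_{j ∈ A − {i}} x_j
7: call the members of U roots, and give them level K + 1
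```

The linear form $\tau_i$ is the *predictor* of $i$, and the variables in it are the *parents* of $i$. Roots have no parents, and their predictors are defined later.

**Observation 1.** *A non-root $i$ has fewer than $2t$ parents, all of higher level, and $\tau_i(\xi^s)=\xi_i^s$ for every seed $s$. Each variable is a parent of at most one variable of each level.*

Each round removes at least $(|\mathbf U|-\sqrt n)/(2t)$ variables. For large $n$, there are therefore at least $n/(3t)$ variables of level 1. The number of roots is at most $\sqrt n+ne^{-K/(2t)}\le R$.

**Blocks**

Apply Lemma 4 to the variables of level 1. Merge the resulting relations into disjoint *blocks* $(\mathbf A_u,\mathbf A'_u)$, each containing between $2t$ and $L$ variables. For large $n$ this gives at least $n/(13t^2)$ blocks. The *readout* of block $u$ is
$$h_u(x)=\sum_{i\in\mathbf A_u}x_i-\sum_{i\in\mathbf A'_u}x_i .$$
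It vanishes on every pattern. Since $|\mathbf A_u|=|\mathbf A'_u|$, the readout of a block of size $b$ takes every integer value in $[-b/2,b/2]$.

**The Memory**

We first describe the memory as a system of constraints on abstract bits. Let $\Omega$ be the set of binary vectors with coordinates $0,1,\dots,\ell$. For each $c\in[r]$ there is a *table* of bits $F_c(a)$, $a\in\Omega$.

For every table and every admissible triple in $\Omega^3$, we require that $F_c(a),F_c(a'),F_c(a'')$ are not all equal. Each such constraint is repeated $R/6^{\ell+1}$ times. Thus each table has $R$ of these constraints, and each entry occurs in them $3R/|\Omega|$ times.

A function $\varphi:[r]\times[\ell]\to\{0,1\}$ has *pieces* $\varphi_c\in\Omega$, given by $\varphi_c(0)=0$ and $\varphi_c(j)=\varphi(c,j)$. A *reader* for $\varphi$ has offsets $a_c\in\Omega$, private bits $o_c,g_c,v_c$, and the constraints
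$$F_c(a_c)+F_c(a_c\oplus\varphi_c)=o_c+2g_c,\qquad v_c=v_{c-1}+o_c\qquad(c\in[r]),\tag{1}$$
where $v_0=0$. We use $2R$ readers:

- There is one reader for the column of each root. Readers for $\varphi\equiv0$ bring their number up to $R$.
- There are $R$ *checkers*. These are readers for $\varphi\equiv1$ with the extra constraint $v_r=1$.

The offsets are chosen one at a time. Readers make $4R$ references to each table, so at any moment at most a third of its entries have $12R/|\Omega|$ references or more. We choose $a_c$ so that neither $a_c$ nor $a_c\oplus\varphi_c$ is such an entry. In the end, every table entry has between $3R/|\Omega|$ and $17R/|\Omega|$ occurrences in constraints.

By Fact 1, in any solution each $F_c$ is a signed dictator on some coordinate $\pi_c$, which we call its *pointer*. Then (1) gives $o_c=\varphi_c(\pi_c)$. The checkers force exactly one pointer $\pi_c$ to be nonzero. We call $s=(c,\pi_c)$ the seed of the solution, and a reader for $\varphi$ then has $v_r=\varphi(s)$. Conversely, any choice of signed dictators with exactly one nonzero pointer extends uniquely to a solution.

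A *register* is an occurrence of a bit in a constraint. There are $M\le3rR+14rR+R\le18rR\le n/(13t^2)$ registers, so each register $u$ can be given its own block. The variables in these $M$ blocks are called *hosts*, and we write $h(x)=(h_u(x))_u$. The predictor of a root $i$ is $\tau_i=h_{u(i)}$, where $u(i)$ is the register of the bit $v_r$ in its reader. We say that $i$ *reads* $u(i)$.

**Observation 2.** *No host is a parent. Each block has at most $L$ variables and is read by at most one root. The variables of a block have a common level, and their predictors do not involve that block.*

Join the registers of each bit by a graph from Fact 2. For $h\in\mathbb Z^M$, let $V(h)$ be the sum of the following terms:

- $h_u(h_u-1)$ for each register;
- $(h_u-h_{u'})^2$ for each edge of these graphs;
- $(h_u+h_{u'}+h_{u''}-1)(h_u+h_{u'}+h_{u''}-2)$ for each not-all-equal constraint;
- the squared difference of the two sides of each linear constraint.

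Every term is a nonnegative integer. The zero set $\mathcal G$ of $V$ consists of the solutions, with each bit copied to all its registers. Call two registers *adjacent* if they share a term. Each register is adjacent to at most $\Delta=C_0+3$ others.

**The Model**

The energy of the model is
$$H(x)=\Lambda V(h(x))+E(x)+G(h(x)),\qquad E(x)=\beta\sum_i2^{\mathrm{lev}(i)}\delta_i(x),\tag{2}$$
where $\delta_i=x_i+\tau_i-2x_i\tau_i$. When $\tau_i\in\{0,1\}$, the term $\delta_i$ is the indicator of $x_i\ne\tau_i$.

The last part of (2) is a *balancing term*, by which we mean a sum
$$G(h)=\sum\kappa_{uu'}(h_u-h_{u'})^2$$
over disjoint pairs of registers, with $0\le\kappa_{uu'}\le\bar\kappa$. It will be chosen to make the seeds almost equally likely. The constants are
$$\beta=\lceil\ln(2rL(2t)^{K+1})\rceil,\qquad W=2^{K+3}\beta L^2,\qquad\bar\kappa=288rW,$$
$$p=\frac{e^{-\bar\kappa}}{16r^2},\qquad\Lambda=\Big\lceil C_1r\Big(W+\bar\kappa L^2+\ln\frac{2e\Delta L}{p}\Big)\Big\rceil,$$
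where $C_1$ is the absolute constant of Lemma 7. None of them depends on $n$. Readouts and predictors are linear, so (2) is quadratic and defines an Ising model.

## 6 Consequences for Feature Selection

The algorithm $\mathrm{GS}^{(1)}$ of [1] adds single features that are dependent on the target given the current set. It then removes those that have become redundant. Parity can defeat it, but Ising models cannot. The following is a qualitative form of an observation of Bresler [4].

**Lemma 5.** *In an Ising model, $\mathrm{GS}^{(1)}$ with an exact independence oracle returns the Markov boundary of every target.*

*Proof.* Suppose that the growing phase for $X_i$ ends with the set $\mathbf S$. Condition on any values of $\mathbf S$, and put $f=\sum_{j\notin\mathbf S\cup\{i\}}J_{ij}X_j$. The stopping rule gives $\mathrm{Cov}(X_i,f)=0$. The mean of $X_i$ given all other variables is a strictly decreasing function of $f$, so $f$ must be constant. By positivity, $\mathbf S$ contains all neighbors of $X_i$. The shrinking phase then removes exactly the non-neighbors. $\square$

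By Theorem 1, every sufficiently large binary domain is therefore locally close to one in which all boundaries are small and margin 1 suffices. The boundary of a given target in that model can be chosen with great freedom.

**Theorem 6.** *Let $m$, $\varepsilon$ and $d$ be as in Theorem 1, let $b\ge(16m/\varepsilon)^2$ be even, and let $n\ge n_0(m,\varepsilon,b)$. Let $P$ be any distribution on $\{0,1\}^n$, $X$ any variable, and $\mathbf S$ any set of $b$ other variables. Then there is an Ising model $Q$ with $D_m(P,Q)\le\varepsilon$ in which the Markov boundary of $X$ is exactly $\mathbf S$. Its degree is $O(d+b)$, and its strength is bounded in terms of $m$, $\varepsilon$ and $b$.*

The proof is in Appendix C.

Consider a procedure that sees a large domain only through marginals on at most $m$ variables, each guaranteed to accuracy $\varepsilon$. The exact marginals of any $P$ are valid inputs for every model in Theorem 6. On these inputs the procedure cannot rule out a sparse pairwise domain. Nor can it rule out any set of $b$ features as the true boundary. This holds at every $P$, including one in which $X$ is a copy of a single feature.

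There is no conflict with the learning results [4, 5], which use statistics whose order and accuracy grow with the degree and strength of the model.

## 7 Conclusion

We showed that Ising models of bounded degree and strength, without hidden variables, approximate all marginals of a fixed order in every sufficiently large binary domain. For small $\varepsilon$, the required degree is $m/\varepsilon^2$ up to logarithmic factors. Higher-order interactions and large Markov boundaries therefore cannot be certified from marginals of fixed order and accuracy in such domains. We leave open whether the logarithmic factors can be removed, and whether the strength can be made polynomial in $m/\varepsilon$ at this degree.

## Appendix A: Proof of Theorem 3

Distances between register vectors are Hamming distances. Let $\gamma(h)$ be the element of $\mathcal G$ nearest to $h$, with ties broken by a fixed order. Let $\sigma(x)$ be the seed of $\gamma(h(x))$.

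**Observation 3.** *If $\gamma(h)=\gamma$, and $h'$ is obtained from $h$ by resetting some registers to their values in $\gamma$, then $\gamma(h')=\gamma$.*

Indeed, resetting $k$ disagreeing registers lowers the distance to $\gamma$ by $k$, and lowers every other distance by at most $k$.

We first show that the penalty $V$ controls the distance to a solution.

**Lemma 7.** *There is an absolute constant $C_1$ such that $\mathrm{dist}(h,\mathcal G)\le C_1rV(h)$ for all $h\in\mathbb Z^M$.*

*Proof.* Let $\nu=V(h)$. All implied constants below are absolute.

At most $\nu$ registers lie outside $\{0,1\}$. Set them to $0$. Each register lies in $O(1)$ terms, so $O(\nu)$ terms are now nonzero. Next, give all registers of each bit their majority value. By Fact 2 this changes $O(\nu)$ registers. The resulting assignment to the bits violates $O(\nu)$ constraints.

Suppose that it violates $\nu_c$ of the not-all-equal constraints of table $c$. By Fact 1, $F_c$ differs from a signed dictator $F'_c$ in at most $C_0\nu_c|\Omega|/R$ entries. These entries have at most $17C_0\nu_c$ registers. Over all tables, this gives $O(\nu)$ registers.

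Call a reader *clean* if its constraints hold and all table entries that it uses agree with $F'$. All but $O(\nu)$ readers are clean. There are two cases.

- If some checker is clean, then $F'$ has exactly one nonzero pointer and extends to a solution. Equations (1) determine the private bits from the table entries, so this solution agrees with our assignment on every clean reader. The other readers have $O(r\nu)$ registers in total.
- If no checker is clean, then $R=O(\nu)$. Hence $M=O(r\nu)$, and any solution is close enough. $\square$

For $Y\sim Q$, the law of $h(Y)$ is proportional to
$$w(h)=e^{-\Lambda V(h)-G(h)}z(h),\qquad z(h)=\sum_{x:\,h(x)=h}e^{-E(x)} .$$
Here $h$ ranges over the product of the ranges of the readouts, and $z$ is positive on this set.

**Lemma 8.** *Changing one register changes $\ln z$ by at most $W$, and changes $G$ by at most $\bar\kappa L^2$.*

*Proof.* All readouts and predictors have absolute value at most $L/2$. This gives the claim for $G$.

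Fix all variables outside one block. By Observation 2, the block affects only the terms $\delta_i$ of its own variables and of at most one root. Each of the former varies by at most $L+1$, and the latter by at most $L$. Thus $E$ varies by at most $2^{K+1}\beta L(L+2)$. Each value of the readout is attained by between $1$ and $2^L$ assignments to the block. Summing over the outside variables, we find that $\ln z$ changes by at most $2^{K+1}\beta L(L+2)+L\le W$. $\square$

Next, the memory is reliable at every register, although its couplings are bounded.

**Lemma 9.** *For every balancing term $G$, every $\gamma\in\mathcal G$ and every register $u$,*
$$\Pr\big[h_u(Y)\ne\gamma_u\ \big|\ \gamma(h(Y))=\gamma\big]\le p .$$

*Proof.* Let $\gamma(h)=\gamma$ and $h_u\ne\gamma_u$. Among the registers where $h$ and $\gamma$ disagree, let $\Gamma$ be the connected component of $u$. Let $h'$ equal $\gamma$ on $\Gamma$ and $h$ elsewhere. Let $h''$ equal $h$ on $\Gamma$ and $\gamma$ elsewhere.

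A term of $V$ that meets $\Gamma$ meets no other disagreeing register, and all terms vanish at $\gamma$. Therefore $V(h)=V(h')+V(h'')$. By Observation 3, $\gamma(h')=\gamma(h'')=\gamma$. In particular $\mathrm{dist}(h'',\mathcal G)=|\Gamma|$, so Lemma 7 gives $V(h'')\ge|\Gamma|/(C_1r)$. By Lemma 8 and the choice of $\Lambda$,
$$\frac{w(h)}{w(h')}\le\exp\Big(-\Big(\frac{\Lambda}{C_1r}-W-\bar\kappa L^2\Big)|\Gamma|\Big)\le\Big(\frac p{2e\Delta L}\Big)^{|\Gamma|}.$$

The vector $h$ is determined by $h'$, the set $\Gamma$, and its values on $\Gamma$. In a graph of maximum degree $\Delta$, at most $(e\Delta)^k$ connected sets of size $k$ contain $u$. Each carries at most $L^k$ assignments of disagreeing values. Summing over these and over all $h'$ with $\gamma(h')=\gamma$ bounds the conditional probability by $\sum_{k\ge1}(p/2)^k\le p$. $\square$

Without the term $G$, the probabilities of different seeds could differ by a factor exponential in $n$. We remove this imbalance by adding many bounded couplings. Let $Z_s$ be the sum of $w(h)$ over all $h$ for which $\gamma(h)$ has seed $s$, and let
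$$\Theta=\max_s\ln Z_s-\min_s\ln Z_s .$$
These quantities depend on the current $G$.

**Algorithm 2** Choice of the balancing term.

```
1: G ← 0
2: while Θ ≥ 2/r do
3:     if Θ ≥ 2κ̄ then κ ← κ̄ else κ ← 1/r
4:     φ(s) ← 1 if ln Z_s is above the midpoint of the range, else 0
5:     for each c with φ_c ≠ 0 do
6:         choose a ∈ Ω and unused registers u of F_c(a), u′ of F_c(a ⊕ φ_c)
7:         G ← G + κ (h_u − h_u′)²
```

**Lemma 10.** *For large $n$, line 6 can always be carried out, and Algorithm 2 stops after at most $R/2$ iterations.*

*Proof.* During the first $R/2$ iterations, at most $R$ registers of each table are used. Every entry has at least $3R/|\Omega|$ registers, so at most a third of the entries are exhausted. A suitable $a$ therefore exists, and $G$ remains a balancing term.

Consider one iteration, and let $\kappa f(h)$ be the total added to $G$. Then $f\ge0$, and on a solution with seed $s$ we have $f=\sum_c\varphi_c(\pi_c)=\varphi(s)$. The iteration multiplies $Z_s$ by
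$$e^{-\kappa\varphi(s)}\ \mathbb E\big[e^{-\kappa(f-\varphi(s))}\ \big|\ \sigma(Y)=s\big],$$
where the expectation is under the model before the iteration.

By Lemma 9, $f\ne\varphi(s)$ has conditional probability at most $2rp$. The expectation thus lies between $1-2rp$ and $1+2rpe^{\bar\kappa}$. By the choice of $p$, its logarithm has absolute value at most $1/(4r)\le\kappa/4$.

Since $\kappa\le\Theta/2$, lowering the values above the midpoint by $\kappa$ leaves a range of length at most $\Theta-\kappa$. After allowing for the errors, $\Theta$ has decreased by at least $\kappa/2$.

Initially $G=0$. Every seed has a solution, so $\min z\le Z_s\le(L+1)^M\max z$. Lemma 8 then gives $\Theta\le2WM\le36rWR$. Hence there are at most $72rWR/\bar\kappa=R/4$ iterations with $\kappa=\bar\kappa$. They are followed by at most $4r\bar\kappa$ iterations with $\kappa=1/r$, and $4r\bar\kappa\le R/4$ for large $n$. $\square$

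It remains to show that the variables display the pattern of the stored seed.

**Lemma 11.** *Let $Y\sim Q$ and $s=\sigma(Y)$. If $i$ is not a host, then $\Pr[Y_i\ne\xi_i^s]\le1/r$. If $i$ lies in a block $u$ of size $b$, then*
$$\Pr[Y_i\ne\xi_i^s]\le\frac2r+\frac2b\,\mathbb E\big[1+|h_u(\xi^s)|\big].$$

*Proof.* Write $\gamma=\gamma(h(Y))$. Call a register $u$ *faulty* if $h_u(Y)\ne\gamma_u$. By Lemma 9, this has probability at most $p\le e^{-\beta}$.

Call a non-host $j$ *faulty* if $\tau_j(Y)\in\{0,1\}$ and $Y_j\ne\tau_j(Y)$. Let $k=\mathrm{lev}(j)$, and condition on all other variables. The variable $j$ appears only in $\delta_j$ and in the terms of the variables of which it is a parent. Flipping it changes each of the latter by $1$. By Observation 1, the faulty value therefore has energy higher than the other value by at least
$$\beta2^k-\beta\sum_{k'=1}^{k-1}2^{k'}=2\beta .$$
So $j$ is also faulty with probability at most $e^{-\beta}$.

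The *ancestry* of $i$ consists of its iterated parents, together with the registers read by $i$ or by those parents. It contains no host. Counting $i$ as well, it has at most $2\sum_{k=0}^K(2t)^k\le(2t)^{K+1}$ members.

Suppose that no member of the ancestry is faulty. Each root $j$ among $i$ and its iterated parents then has $\tau_j(Y)=\gamma_{u(j)}=\xi_j^s$. Downward induction on the level, using Observation 1, shows that every iterated parent $j$ has $Y_j=\xi_j^s$, and that $\tau_i(Y)=\xi_i^s$. A union bound proves the claim for non-hosts.

Now let $i$ lie in block $u$. Except with probability $(L(2t)^{K+1}+1)e^{-\beta}\le1/r$, the register $u$ is not faulty, and neither is any member of the ancestry of any variable in the block. This event, and the seed $s$, are determined by $h(Y)$ and the variables outside the block. Condition on values of these for which the event holds.

By Observation 2, the block is then distributed over the assignments with readout $\gamma_u$. An assignment at distance $j$ from the pattern has weight $e^{-\lambda j}$, for a common $\lambda\ge\beta$.

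Put $\eta=h_u(\xi^s)$ and $k=|\gamma_u-\eta|$. Starting from the pattern, $b/2-\eta$ of the possible flips raise the readout by one, and $b/2+\eta$ lower it by one. Let $q$ be the number that move it toward $\gamma_u$, choosing the lowering direction if $k=0$. Since $\gamma_u\in\{0,1\}$, we have $q\ge b/2$.

The permitted assignments lie at distances $k+2j$ with $j\ge0$. Their number at distance $k+2j$ is
$$\binom q{k+j}\binom{b-q}j\le\binom qkL^{2j}.$$
Hence $j\ge1$ has probability at most $\sum_{j\ge1}(L^2e^{-2\beta})^j\le1/r$. When $j=0$, the flipped variables form a uniformly random $k$-subset of $q$ variables. So $i$ is flipped with probability at most $2k/b\le2(1+|\eta|)/b$. Averaging proves the claim. $\square$

*Proof of Theorem 3.* Take the model (2), with $G$ given by Algorithm 2. At termination $\Theta<2/r$, which gives (a). Every block has $b\ge2t\ge2r$ and $h_u(\xi^s)=0$, so Lemma 11 gives (b).

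For (c), the neighbors of a variable are among the following:

- its fewer than $2t$ parents, and the at most $K$ variables of which it is a parent;
- if it is a root, the variables of the block that it reads;
- if it is a host, one root, and the variables of its own block, of at most $\Delta$ adjacent blocks, and of one block paired with it in $G$.

The degree is thus $O(K+L)=O(r\log^2r)$. The numbers $2^{K+1}\beta$, $\bar\kappa$ and $\Lambda$ are all $e^{O(K)}$, and hence so is the strength. Every term of (2) is a polynomial with integer coefficients, multiplied by an integer or by $1/r$. $\square$

## Appendix B: Proof of Theorem 2

We construct more well-separated domains than sparse models can approximate. In describing the domains, we write the variables as signs.

Let $k$ be the largest odd integer below $1/(72\varepsilon^2)$, so that $k\ge1/(216\varepsilon^2)$. Set aside $k(m-1)$ disjoint groups of $\lceil\sqrt n\rceil$ variables, arranged in $k$ rows of $m-1$ groups. These *base* variables are independent and uniform.

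For large $n$, at least $n/2$ variables remain. Each remaining variable $X_i$ selects one member of every group. Let $\mathbf T_{ij}$ be its selection in row $j$, and define
$$X_i=\mathrm{Majority}(\chi_{\mathbf T_{i1}},\dots,\chi_{\mathbf T_{ik}}),\qquad\chi_{\mathbf T}=\prod_{l\in\mathbf T}X_l .$$
There are at least $n^{k(m-1)n/4}$ ways to make the selections.

Let $\mathbf T$ be a set of $m-1$ base variables. If $\mathbf T$ is one of the sets $\mathbf T_{ij}$, then
$$\mathbb E[X_i\chi_{\mathbf T}]=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .$$
Otherwise this expectation is zero, because the Fourier expansion of $X_i$ involves only unions of the disjoint sets $\mathbf T_{ij}$. Two different selections therefore give domains at local distance at least $1/\sqrt{8k}>3\varepsilon$.

Suppose that each of these domains is within $\varepsilon$ of an Ising model of degree at most $d'$ and strength at most $n$. Round all parameters toward zero to multiples of $n^{-3}$. This changes every energy by at most $1/n$. For large $n$, it therefore moves the model by at most $2/n\le\varepsilon/2$ in total variation. It follows that different domains have different rounded models.

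A rounded model is specified by listing, for each variable $i$, its parameter $\theta_i$ and at most $d'$ neighbors with their couplings. There are thus at most $(3n^5)^{(d'+1)n}\le n^{6(d'+1)n}$ such models. Comparing the two counts gives
$$d'+1\ge\frac{k(m-1)}{24}\ge\frac{m-1}{5184\,\varepsilon^2}.\qquad\square$$

## Appendix C: Proof of Theorem 6

Choose $r$ and the patterns as in the proof of Theorem 1. We make three changes to the construction of Section 5.

1. Withhold $X$ and $\mathbf S$ from Algorithm 1, and declare them roots of level $K+1$. They are parents of no variable. For large $n$, the bounds on the numbers of roots and blocks still hold.
2. Use $\mathbf S$ as the block of the register $u(X)$.
3. Once the other blocks have been formed, replace $L$ by $\max(4t,b)$ in the constants.

To split $\mathbf S$ into two halves, pair up its members and orient each pair independently at random. For every seed, the expected value of $h_{u(X)}(\xi^s)^2$ is at most $b/2$. We can therefore fix a split for which the average of $|h_{u(X)}(\xi^s)|$ over the seeds is at most $\sqrt{b/2}$.

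Observations 1 and 2 remain true. Lemmas 7–11 did not use the vanishing of the readouts on the patterns, so they apply unchanged. The degree is $O(K+L)=O(d+b)$, and the strength is bounded independently of $n$.

A variable outside $\mathbf S$ still disagrees with its pattern with probability at most $3/r$. For a variable in $\mathbf S$, Lemmas 10 and 11 bound this probability by
$$\frac2r+\frac{2e^{2/r}}b\Big(1+\sqrt{b/2}\Big)\le\frac2r+\frac4{\sqrt b}.$$
As in the proof of Theorem 1,
$$D_m(P,Q)\le\frac\varepsilon2+\frac{3m+2}r+\frac{4m}{\sqrt b}\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon4<\varepsilon .$$

Finally, $X$ is neither a host nor a parent, so it appears in (2) only through its own term $\delta_X$. That term couples it to each member of $\mathbf S$ with coefficient $\pm2^{K+2}\beta$, and to no other variable. Its Markov boundary is therefore exactly $\mathbf S$. $\square$
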